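# A Short Proof of the $3^\alpha$-Approximation for Minimum Power Partial Cover, Without Guessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the minimum power partial cover problem (MinPowerPartCov), $m$ sensors on the plane must cover at least $k$ of $n$ given points, and a sensor pays $c\cdot r^\alpha$ to cover the disk of radius $r$ around it, where $c>0$ and $\alpha\ge 1$. Li, Ran and Zhang proved that the minimum total power can be approximated within $3^\alpha$ in polynomial time. Their proof guesses the largest disk of an optimal solution and uses it to pay for an exceptional disk. We obtain the same ratio from two short, independent lemmas, with no guess, no separately paid disk, no recursion and no linear program. The first lemma is a counting argument that loses a factor $2$. The second is a two-fold version of the Vitali covering lemma that loses a factor $3^\alpha/2$. The algorithm is deterministic and takes $O(mn(k+\log n))$ unit-cost operations on real numbers.

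**Keywords:** Power · Partial cover · Local ratio · Vitali covering lemma

## 1 Introduction

A wireless sensor spends more energy when it monitors a larger area. In the usual model, a sensor $s$ that monitors the disk of radius $r(s)$ around it consumes power

$$p(s)=c\cdot r(s)^\alpha, \tag{1}$$

where $c>0$ and $\alpha\ge1$ are constants. A few remote points can make full coverage expensive, so it is natural to require only that $k$ points be covered. Doing this with the least total power is the *minimum power partial cover* problem (MinPowerPartCov).

The problem is a weighted partial set cover problem whose sets are disks. Partial set cover has a simple $2$-approximation when every element lies in at most two sets [1]. Here a point may lie in many disks. We show that it is nevertheless enough to bound the power of subfamilies in which every point lies in at most two disks.

### 1.1 Related Works

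For weighted partial set cover in which each element lies in at most $f\ge2$ sets, Bar-Yehuda [1] gave a local ratio $f$-approximation. It subtracts weights proportional to set sizes, capped at the remaining requirement. Gandhi *et al.* [6] reached the same ratio by a primal-dual method that guesses the heaviest set of an optimal solution.

For covering by disks, a standard tool is the selection in the Vitali covering lemma: choose disjoint disks greedily from large to small, and triple their radii. Charikar and Panigrahy [3] used it for clustering. Bar-Yehuda and Rawitz [2] obtained a multi-cover result that gives ratio $3^\alpha$ for the full cover problem.

For MinPowerPartCov, Freund and Rawitz [5] obtained ratio $12+\varepsilon$ when $\alpha=2$. Li, Ran and Zhang obtained $3^\alpha$ for all $\alpha\ge1$, first by local ratio [7] and then by a primal-dual method [8]. The latter is the simplest earlier proof known to us. Both proofs guess the largest optimal disk and solve a residual instance. They then set one disk aside, apply the Vitali selection to the others, and charge the disk set aside to the guessed one.

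Better ratios are known on the plane. Dai *et al.* [4] refined this scheme to ratio $O(\alpha)$, and Ran *et al.* [9] gave a PTAS, even for partial multi-cover with bounded requirements. Our aim is a simpler proof of the ratio $3^\alpha$. The accounts of [4] and [8] are from memory, and no proof below relies on a cited result.

### 1.2 Contribution

We prove the guarantee of [7, Theorem 3], for every $\alpha\ge1$ and every $k$, by a different algorithm. Call a family of disks *thin* if no point of the plane lies in more than two of its members. The proof has two parts.

1. One greedy run finds a family $\mathcal F$ covering at least $k$ points whose thin subfamilies all have power at most $2\,opt$ (Lemma 1).
2. Any finite family of disks can be covered, using its own centers, with at most $3^\alpha/2$ times the power of one of its thin subfamilies (Lemma 2).

The theorem is the product of these bounds. The first part adapts Bar-Yehuda's algorithm and his factor $2$ argument for partial vertex cover [1], with his pruning to a minimal cover replaced by taking a prefix. The second part is, to our knowledge, new. It adds a second list and one convexity inequality to the Vitali selection, and thereby recovers the factor $2$ lost in the first part.

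This removes the guess, the residual instances and the separate payment for an exceptional disk, which [7] and [8] both need. It also avoids the recursion and backward inductions of [7] and the linear program and dual of [8]. The greedy procedure is run once, instead of once for each of up to $mn$ guesses.

## 2 The Problem and Canonical Disks

**Definition 1 (MinPowerPartCov).** *The input is a set $X$ of $n$ points and a set $S$ of $m\ge1$ sensors on the plane, together with an integer $0\le k\le n$. We seek radii $r(s)\ge0$ such that the closed disks $Disk(s,r(s))$, $s\in S$, together contain at least $k$ points of $X$ and $\sum_{s\in S}c\cdot r(s)^\alpha$ is minimum. The minimum is denoted by $opt$.*

The case $k=0$ is trivial, so assume $k\ge1$. A disk $D$ has center $o(D)$, radius $r(D)$ and power $p(D)=c\cdot r(D)^\alpha$. Functions on disks are extended to families by summation. We write $\mathcal C(\mathcal F)$ for the set of points of $X$ covered by a family $\mathcal F$.

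A disk is *canonical* if its center is a sensor and its radius is the distance from that sensor to a point of $X$. Let $\mathcal D$ be the family of canonical disks, so $|\mathcal D|\le mn$. In an optimal solution, discard the disks that cover no point and shrink each other disk to its farthest covered point. This gives a family $\mathcal D^*\subseteq\mathcal D$ with $|\mathcal C(\mathcal D^*)|\ge k$ and $p(\mathcal D^*)=opt$.

We use two elementary facts. By the triangle inequality through a common point,

$$D\cap D'\ne\emptyset\quad\Longrightarrow\quad D'\subseteq Disk\big(o(D),\,r(D)+2r(D')\big). \tag{2}$$

By convexity, $\big(\frac{r+2r'}{3}\big)^\alpha\le\frac13r^\alpha+\frac23r'^{\,\alpha}$ for $r,r'\ge0$. Adding the same inequality with $r$ and $r'$ exchanged gives

$$(r+2r')^\alpha+(r'+2r)^\alpha\le3^\alpha\,(r^\alpha+r'^{\,\alpha}). \tag{3}$$

## 3 A Local Ratio Algorithm Without Guessing

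The algorithm first chooses canonical disks that cover at least $k$ points. It then builds two covers of these disks and keeps the cheaper one.

### 3.1 Choosing the Disks

Each disk has a residual weight $w(D)$, initially its power. In each round, this weight is reduced in proportion to the number of uncovered points in the disk, capped at the number of points still required. A disk whose weight reaches zero is chosen. At the end, we keep the last chosen disk and the shortest prefix of the others that completes it to a feasible cover.

> **Algorithm 1.** $Choose(X,\mathcal D,k)$
>
> **Input:** The points $X$, the canonical disks $\mathcal D$, and a requirement $1\le k\le n$.
>
> **Output:** A family $\mathcal F\subseteq\mathcal D$ covering at least $k$ points.
>
> 1. Set $w\leftarrow p$.
> 2. For $i=1,2,\dots$, as long as $D_1,\dots,D_{i-1}$ cover fewer than $k$ points:
>    - Set $X_i\leftarrow X\setminus\mathcal C(\{D_1,\dots,D_{i-1}\})$ and $k_i\leftarrow k-|X\setminus X_i|$.
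>    - Set $d_i(D)\leftarrow\min\{|D\cap X_i|,\,k_i\}$ for each $D\in\mathcal D$.
>    - Let $D_i$ minimize $w(D)/d_i(D)$ among the disks with $d_i(D)>0$, and let $\gamma_i$ be the minimum.
>    - Set $w\leftarrow w-\gamma_i d_i$.
> 3. Let $D_t$ be the last chosen disk. Find the least $j\ge0$ such that $D_1,\dots,D_j,D_t$ cover at least $k$ points.
> 4. Return $\mathcal F\leftarrow\{D_1,\dots,D_j,D_t\}$.

Every point lies in a canonical disk, so $D_i$ exists. It covers a new point, so the chosen disks are distinct and $j<t\le k$.

**Lemma 1.** *Every thin subfamily $\mathcal J$ of the output $\mathcal F$ of Algorithm 1 satisfies $p(\mathcal J)\le2\,opt$.*

*Proof.* By the choice of $\gamma_i$, the residual weights stay nonnegative, and $w(D_i)=0$ from round $i$ on. Hence all $\gamma_i\ge0$, and

$$\sum_{i=1}^t\gamma_i d_i(D)\le p(D)\quad\text{for all }D\in\mathcal D,\text{ with equality for }D\in\mathcal F. \tag{4}$$

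We claim that for every round $i$,

$$d_i(\mathcal J)\le2k_i\le2d_i(\mathcal D^*). \tag{5}$$

The family $\mathcal D^*$ covers at least $k_i$ points of $X_i$. Either one of its disks has $d_i(D)=k_i$, or all of them have $d_i(D)=|D\cap X_i|$. In both cases $d_i(\mathcal D^*)\ge k_i$.

If $i>j$, then $D_t$ is the only disk of $\mathcal F$ containing points of $X_i$, so $d_i(\mathcal J)\le k_i$.

If $i\le j$, consider $\mathcal F\setminus\{D_t\}$ and $\mathcal F\setminus\{D_j\}$. Each covers fewer than $k$ points, the first because $j<t$ and the second by the choice of $j$. Each contains $D_1,\dots,D_{i-1}$, and so covers fewer than $k_i$ points of $X_i$. A point lying in one disk of $\mathcal J$ is covered by at least one of these two families, and a point lying in two disks of $\mathcal J$ is covered by both. Since $\mathcal J$ is thin,

$$d_i(\mathcal J)\le\sum_{D\in\mathcal J}|D\cap X_i|\le|\mathcal C(\mathcal F\setminus\{D_t\})\cap X_i|+|\mathcal C(\mathcal F\setminus\{D_j\})\cap X_i|<2k_i.$$

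This proves (5). Multiplying (5) by $\gamma_i$, summing over $i$ and applying (4) gives $p(\mathcal J)\le2p(\mathcal D^*)$. □

### 3.2 Enlarging the Disks

We run two Vitali selections side by side, each with its own list $\mathcal L_h$ of disks still to be covered. When both would select the same largest disk, one of them selects the largest neighbor of that disk instead, if there is one. One radius then becomes larger than triple and the other smaller, and (3) bounds their total power.

For $h\in\{1,2\}$ and $D\in\mathcal L_h$, the operation $Take(h,D,R)$ does three things:

- it adds $D$ to the family $\mathcal I_h$ of selected disks;
- it adds $Disk(o(D),R)$ to the cover $\mathcal M_h$;
- it deletes from $\mathcal L_h$ every disk that intersects $D$, including $D$.

> **Algorithm 2.** $Enlarge(\mathcal F)$
>
> **Input:** A finite family $\mathcal F$ of disks.
>
> **Output:** A family $\mathcal M$ covering every disk of $\mathcal F$.
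>
> 1. For $h=1,2$, set $\mathcal L_h\leftarrow\mathcal F$, $\mathcal I_h\leftarrow\emptyset$ and $\mathcal M_h\leftarrow\emptyset$.
> 2. While $\mathcal L_1\cup\mathcal L_2\neq\emptyset$, let $D$ be a largest disk in it, let $r=r(D)$, and apply the first rule that fits.
>    - (a) If $D$ is in only one list $\mathcal L_h$, do $Take(h,D,3r)$.
>    - (b) If $D$ intersects no other disk of $\mathcal L_1\cup\mathcal L_2$, do $Take(1,D,r)$ and $Take(2,D,r)$.
>    - (c) Otherwise, let $D'$ be a largest other disk of $\mathcal L_1\cup\mathcal L_2$ intersecting $D$. Let $r'=r(D')$ and choose $h$ with $D'\in\mathcal L_h$. Do $Take(h,D',r'+2r)$ and $Take(3-h,D,r+2r')$.
> 3. Return the cheaper of $\mathcal M_1$ and $\mathcal M_2$ as $\mathcal M$.

**Lemma 2 (two-fold Vitali lemma).** *Let $\alpha\ge1$, let $\mathcal F$ be any finite family of disks, and let $\mathcal M$ be the output of Algorithm 2. The disks of $\mathcal M$ have distinct centers, each a center of a disk of $\mathcal F$, and they cover every disk of $\mathcal F$. Moreover, some thin subfamily $\mathcal J\subseteq\mathcal F$ satisfies*

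$$p(\mathcal M)\le\frac{3^\alpha}{2}\,p(\mathcal J).$$

*Proof.* Each iteration leaves $D$ in neither list, so the algorithm terminates. In an iteration, every listed disk has radius at most $r$. In rule (c), every listed disk other than $D$ that intersects $D$ has radius at most $r'$. In rule (b), only $D$ is deleted. So by (2), the disk that a $Take$ adds to $\mathcal M_h$ contains all the disks that it deletes from $\mathcal L_h$. Hence $\mathcal M_1$ and $\mathcal M_2$ each cover every disk of $\mathcal F$.

When a disk enters $\mathcal I_h$, all disks intersecting it leave $\mathcal L_h$. Thus each $\mathcal I_h$ consists of pairwise disjoint disks. It follows that the centers in each $\mathcal M_h$ are distinct and that $\mathcal J=\mathcal I_1\cup\mathcal I_2$ is thin.

A disk selected in an iteration is in neither list afterwards. In rule (c), this holds because $D$ and $D'$ intersect. So the disks selected in each iteration are new to $\mathcal J$, and the powers increase as follows.

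| Rule | Increase of $p(\mathcal M_1)+p(\mathcal M_2)$ | Increase of $p(\mathcal J)$ |
|---|---|---|
| (a) | $c\,(3r)^\alpha$ | $c\,r^\alpha$ |
| (b) | $2c\,r^\alpha$ | $c\,r^\alpha$ |
| (c) | $c\,(r+2r')^\alpha+c\,(r'+2r)^\alpha$ | $c\,r^\alpha+c\,r'^{\,\alpha}$ |

In each row the first increase is at most $3^\alpha$ times the second, using $2\le3^\alpha$ for (b) and (3) for (c). Therefore $2p(\mathcal M)\le p(\mathcal M_1)+p(\mathcal M_2)\le3^\alpha p(\mathcal J)$. □

### 3.3 The Whole Algorithm

> **Algorithm 3.** $MinPowerPartCov(X,S,k)$
>
> 1. If $k=0$, give every sensor power zero and stop.
> 2. Construct $\mathcal D$ and compute $\mathcal M\leftarrow Enlarge(Choose(X,\mathcal D,k))$.
> 3. For each $D\in\mathcal M$, give power $p(D)$ to the sensor $o(D)$. Give all other sensors power zero.

**Theorem 1.** *For every $c>0$ and $\alpha\ge1$, Algorithm 3 is a deterministic $3^\alpha$-approximation algorithm for MinPowerPartCov. It runs in time $O(mn(k+\log n))$ when arithmetic, comparisons, and evaluations of distances and of (1) have unit cost.*

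*Proof.* Assume $k\ge1$. The output $\mathcal F$ of Algorithm 1 covers at least $k$ points, so by Lemma 2 the power assignment is well defined and feasible. Applying Lemma 1 to the thin family $\mathcal J$ of Lemma 2 gives

$$p(\mathcal M)\le\frac{3^\alpha}{2}\,p(\mathcal J)\le3^\alpha\,opt.$$

For the running time, sort the points by distance from each sensor, in total time $O(mn\log n)$. Each of the at most $k$ rounds of Algorithm 1 then takes time $O(mn)$, since one scan of the sorted lists gives all values $d_i(D)$. Finding $j$ takes time $O(kn)$. Since $|\mathcal F|\le k$, Algorithm 2 takes time $O(k^2)$. □

## 4 Conclusion

For $\alpha\ge1$, the ratio $3^\alpha$ for MinPowerPartCov is the product of a factor $2$ from partial covering and a factor $3^\alpha/2$ from geometry. Separating the two makes it unnecessary to guess any part of an optimal solution. The only geometric inequality used is the triangle inequality, so the same ratio holds for balls in any finite metric space containing the points and sensors.

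It would be interesting to know whether a similar separation gives a short analysis for partial multi-cover, in which a point counts only if several sensors cover it.
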